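# Itineraries of Spurious Critical Points on the Low-rank Matrix Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared distance to a rank-$r$ matrix with singular values $d_1>\dots>d_r>0$ has $2^r-1$ spurious critical points on the boundary of the rank-$r$ manifold. We ask which of them a single trajectory of the Riemannian gradient flow can visit, and in what order. For matrices of size at least $2r$, positive semi-definite or rectangular, the possible itineraries are exactly the chains in the lattice of shifted Young diagrams. In particular, a trajectory can visit $r(r+1)/2$ spurious critical points and no more. In the positive semi-definite case, the length of every trajectory is at most its initial gradient norm plus $\frac{\pi}{2\sqrt2}\sum_j(2j-1)d_j$, and the constant is optimal. An ordering and a length bound also hold for Riemannian gradient descent with arbitrary step sizes in $(0,1)$.

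**AMS subject classifications.** 37D15, 65F55, 90C26, 15A18

## 1 Introduction

Riemannian gradient methods recover a low-rank matrix by moving along the manifold $\mathcal M_r$ of matrices of rank $r$. The model problem is to minimize $f(Z)=\frac12\|Z-X\|_F^2$ over symmetric positive semi-definite (SPSD) matrices of rank $r$, where $X=\sum_{i=1}^r d_iu_iu_i^\top$ and $d_1>\dots>d_r>0$.

Since $\mathcal M_r$ is not closed, a trajectory can approach a matrix of lower rank. The obstacles are the *spurious critical points*
$$X_I=\sum_{i\in I}d_iu_iu_i^\top,\qquad I\subsetneq\{1,\dots,r\},$$
near which the gradient is discontinuous and the Hessian is unbounded. Hou, Li and Zhang [12] proved that the gradient flow almost surely does not converge to those of rank $r-1$.

An escape theorem describes the limit of a trajectory, but not the route to it. The points $X_I$ are the vertices of an $r$-dimensional box, and for generic $X$ they have different values of $f$. The decrease of $f$ therefore allows a trajectory to stall at all $2^r-1$ of them in turn. We ask:

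> *Which sequences of spurious critical points can one trajectory visit, and how long a detour can they cause?*

We answer the first question exactly (Theorem 3.1) and the second with the optimal constant (Theorem 3.2). Every itinerary is generated by two moves: acquire the weakest component $u_r$, or exchange $u_{a+1}$ for $u_a$. Conversely, every sequence of such moves is followed from an open set of initial points.

The main observation is that each eigenvalue of $X$ compressed to $\ker Z$ is a Lyapunov function, both for the flow and for gradient descent. The converse requires gluing orbits through the singular points. This is possible because, in a suitable factorization, the flow is stable backward in time, uniformly up to the boundary.

**Example 1.1.** For $r=3$ there are exactly two maximal itineraries:
$$\emptyset\to\{3\}\to\{2\}\to\{1\}\to\{1,3\}\to\{1,2\}\to\{1,2,3\},$$
$$\emptyset\to\{3\}\to\{2\}\to\{2,3\}\to\{1,3\}\to\{1,2\}\to\{1,2,3\}.$$
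In both, $u_3$ is learned three times and forgotten twice. No trajectory comes close to both $X_{\{1\}}$ and $X_{\{2,3\}}$, whichever of them has the smaller loss.

### 1.1 Related work

**Spurious critical points.** Besides [12], Hou, Li and Zhang [11] give a high-probability convergence rate from random initialization, under assumptions on the trajectory. Levin, Kileel and Boumal [16] study rank-deficient limits for general losses. Our upper bounds concern every initialization and the whole trajectory. To our knowledge, neither the itineraries nor the worst-case length of this flow have been determined before.

**Saddle-to-saddle dynamics.** Factorized gradient methods typically pass near $X_{\{1\}},X_{\{1,2\}},\dots$, learning each component once [13, 17, 24]. We classify all itineraries, including those that lose components.

**Bruhat order in matrix flows.** The closest precedents are the phase portraits of Riccati flows [10, 21] and of the full symmetric Toda flow. For the latter, Chernyakov, Sharygin and Sorin [4] show that connections between equilibria follow the Bruhat order. Those flows are smooth and come from linear group actions, so they preserve Schubert cells. The present flow is singular at the points of interest, and it does not preserve Schubert cells (Remark 2.2).

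**Path length.** Length bounds are known under convexity or a global Polyak–Łojasiewicz inequality [9], both of which fail here. General bounds for polynomial gradient flows [6] grow exponentially with the dimension. Our bound involves neither the dimension, nor the eigenvalue gaps, nor the distance to the boundary.

### 1.2 Organization of this paper

Section 2 introduces the flow and the order. Section 3 states and proves the results for the gradient flow, and Section 4 treats gradient descent. Section 5 discusses what remains open. The appendices contain two matrix facts and a transversality computation.

## 2 Preliminaries

**Notations.** All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The $k$-th largest eigenvalue is $\lambda_k$, the pseudo-inverse is $(\cdot)^\dagger$, and $[j]=\{1,\dots,j\}$. We choose coordinates with $u_i=e_i$, so that $X=\operatorname{diag}(D,0)$ with $D=\operatorname{diag}(d_1,\dots,d_r)$. We put $d_{r+1}=0$. Matrices are padded with zeros when needed. The letter $C$ denotes constants depending only on $D$.

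### 2.1 Manifold setting

Let $\mathcal M_r$ be the manifold of $n\times n$ SPSD matrices of rank $r$, with the Frobenius metric. For $Z\in\mathcal M_r$, let $P$ and $P^\perp$ be the orthogonal projectors onto its range and kernel. Define the *normal residual* and its eigenvalues by
$$N(Z)=P^\perp XP^\perp,\qquad \rho_k(Z)=\lambda_k(N(Z)).$$
By interlacing, $0\le\rho_k\le d_k$ for $k\le r$, and the other eigenvalues vanish. Since $\operatorname{grad}f(Z)=Z-X+N(Z)$, the gradient flow is
$$\dot Z=X-Z-P^\perp XP^\perp. \tag{2.1}$$
The gradient norm $g(Z)=\|\operatorname{grad}f(Z)\|$ satisfies
$$g^2=\|Z-X\|^2-\|N\|^2\ \ge\ 2\|PXP^\perp\|^2. \tag{2.2}$$

**Lemma 2.1 (Factored form).** *On SPSD matrices of any fixed rank, solutions of (2.1) exist for all $t\ge0$. They can be written as $Z=USU^\top$, where $U$ has orthonormal columns, $S\succ0$, and*
$$\dot U=P^\perp XUS^{-1},\qquad \dot S=U^\top XU-S. \tag{2.3}$$
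*The matrix $Y=US$ satisfies*
$$\dot Y=XU-Y=XY(Y^\top Y)^{-1/2}-Y. \tag{2.4}$$
*Conversely, if $Y$ has full column rank and solves (2.4), then $(YY^\top)^{1/2}$ solves (2.1).*

*Proof.* System (2.3) is the dynamical low-rank form of (2.1) [15, 12]. Since $-S\preceq\dot S\preceq d_1\mathrm{Id}-S$, both $S$ and $S^{-1}$ stay bounded on finite intervals. The product rule gives (2.4). For the converse, start (2.3) from the polar decomposition $Y_0=U_0S_0$ and use uniqueness for (2.4). ∎

The variable $US$ is the one used in the projector-splitting integrator [18].

**Remark 2.2.** The top $r\times r$ block $A$ of $U$ satisfies $\dot A=(\mathrm{Id}-AA^\top)DAS^{-1}$. Take $r=2$ and $A=ab^\top$, and let $a_\perp\perp a$ and $b_\perp\perp b$. Then $a_\perp^\top\dot Ab_\perp=(a_\perp^\top Da)(b^\top S^{-1}b_\perp)$, which is generically nonzero. So even the Schubert condition $\det A=0$ is not preserved.

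### 2.2 An order on the spurious critical points

**Definition 2.3.** For $I,J\subseteq[r]$, put $c_I(j)=|I\cap[j]|$, and write $I\le J$ if $c_I(j)\le c_J(j)$ for all $j$. The *move at $a$* is defined for $a\notin I$ in two cases:

1. If $a<r$ and $a+1\in I$, it replaces $a+1$ by $a$. We call this an *exchange*.
2. If $a=r$, it adds $r$ to $I$. We call this a *birth*.

Counting the eigenvalues that are at least $d_j$ shows that
$$I\le J\iff\lambda_k(X-X_J)\le\lambda_k(X-X_I)\ \text{ for all }k. \tag{2.5}$$

**Lemma 2.4.** *Every chain extends to a sequence of moves from $\emptyset$ to $[r]$. In any such sequence the move at $a$ occurs exactly $a$ times, so there are $r(r+1)/2$ moves.*

*Proof.* The move at $a$ raises $c_I(a)$ by one and leaves the other values unchanged. This gives the count. If $I<J$, the first index $a$ with $c_I(a)<c_J(a)$ is not in $I$. Now take the largest $a\notin I$ with $c_I(a)<c_J(a)$. By maximality, $a=r$ or $a+1\in I$. The move at $a$ produces a set that is still $\le J$, and we iterate. ∎

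This poset is the lattice of shifted Young diagrams inside a staircase [22]. By Thrall's formula [23], it has $\binom{r+1}{2}!\,\prod_{k=0}^{r-1}\frac{k!}{(2k+1)!}$ maximal chains.

**Definition 2.5.** A trajectory *$\varepsilon$-visits* $X_I$ at time $t$ if $\|Z_t-X_I\|<\varepsilon$. It *$\varepsilon$-stalls* there if $\|Z_t-X_I\|+g(Z_t)<\varepsilon$.

### 2.3 Classical results on invariant manifolds

Let $\phi_t$ be the flow of a smooth vector field. We write $W^s$ and $W^u$ for stable and unstable manifolds. For a hyperbolic zero of a gradient field, these are embedded submanifolds.

**Lemma 2.6 (Inclination lemma, backward in time; [19], [3, §5.7]).** *Let $p$ be a hyperbolic zero. Let a $C^1$ submanifold $\Sigma$ meet $W^u(p)$ transversally at $q$, where $q=p$ is allowed. For each $z\in W^s(p)$ there are $z_k\to z$ and $t_k\to\infty$ such that $\phi_{t_k}(z_k)\in\Sigma$ and $\phi_{t_k}(z_k)\to q$.*

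The vector field need not be complete. The statement only involves a neighborhood of the compact set formed by $p$, the forward orbit of $z$ and the backward orbit of $q$.

**Lemma 2.7 (Fenichel [7, Theorem 9.1]).** *Let $\mathcal E$ be a smooth manifold of zeros, of codimension $c$. Suppose the Jacobian at $p\in\mathcal E$ has $c$ eigenvalues with positive real part. Then the backward orbit of each $x$ near $p$ stays near $p$ and converges exponentially to a point $\beta(x)\in\mathcal E$. The map $\beta$ is $C^1$.*

## 3 Main result

**Theorem 3.1 (Itineraries: gradient flow).**

*(a) There is $\varepsilon_0>0$, depending only on $D$, such that if a trajectory $\varepsilon_0$-visits $X_I$ and later $X_J$, then $I\le J$.*

*(b) Let $n\ge2r$. For every chain $I_0<\dots<I_m$ and every $\varepsilon>0$, there is a nonempty open set of initial points whose trajectories $\varepsilon$-stall at $X_{I_0},\dots,X_{I_m}$ in this order and converge to $X$.*

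*Both statements also hold on the manifold of all $n_1\times n_2$ matrices of rank $r$. There the $X_I$ are the partial sums of the singular value decomposition of $X$, and $n=\min(n_1,n_2)$.*

By Lemma 2.4, the largest number of spurious critical points on one trajectory is therefore exactly $r(r+1)/2$. Each chain has positive probability under any initialization with an everywhere positive density.

Let $L(Z_0)=\int_0^\infty\|\dot Z_t\|\,dt$ be the length of a trajectory, and put
$$\Lambda=\frac{\pi}{2\sqrt2}\sum_{j=1}^r(2j-1)d_j=\frac{\pi}{2\sqrt2}\sum_{j=1}^r j\,(d_j+d_{j+1}).$$

**Theorem 3.2 (Length: gradient flow).** *Every $Z_0\in\mathcal M_r$ satisfies*
$$L(Z_0)\le g(Z_0)+\Lambda .$$
*If $n\ge2r$, then for every $\varepsilon>0$ there is a nonempty open set of $Z_0\in\mathcal M_r$ with $\|Z_0\|+g(Z_0)<\varepsilon$ and*
$$L(Z_0)\ge\max\Big\{\tfrac2\pi\Lambda,\ \Lambda-\tfrac{\pi}{2\sqrt2}\operatorname{tr}X\Big\}.$$

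Thus $\Lambda$ is sharp within a factor $\pi/2$ for every $X$. If all $d_j$ are close to $1$, the worst length from such a start is about $\frac{\pi}{2\sqrt2}r^2$ for large $r$, so the constant cannot be lowered. The straight-line distance in that case is only about $\sqrt r$.

### 3.1 Spectrum of the normal residual

**Lemma 3.3 (Monotonicity).** *Each $\rho_k$ is nonincreasing along (2.1).*

*Proof.* By (2.3), $\dot P=P^\perp XZ^\dagger+Z^\dagger XP^\perp$. An eigenvector $w$ of $N$ with positive eigenvalue lies in $\ker Z$. By Lemma A.1, at almost every time with $\rho_k>0$,
$$\dot\rho_k=w^\top\dot Nw=-2w^\top\dot PXw=-2w^\top XZ^\dagger Xw\le0.\qquad∎$$

Define $b(x)=\sqrt{(d_j-x)(x-d_{j+1})}$ for $x\in[d_{j+1},d_j]$. The next lemma is a form of Temple's inequality [14].

**Lemma 3.4.** *For $Z\in\mathcal M_r$ and $k\le r$, we have $g(Z)\ge\sqrt2\,b(\rho_k(Z))$.*

*Proof.* Let $Nw=\rho w$ with $\|w\|=1$ and $\rho\in(d_{j+1},d_j)$. Then $Xw=\rho w+PXw$, and the two terms are orthogonal. Since $X$ has no eigenvalue in $(d_{j+1},d_j)$,
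$$0\le w^\top(X-d_j)(X-d_{j+1})w=\|PXw\|^2-b(\rho)^2 .$$
Now apply (2.2). ∎

### 3.2 Lyapunov functions that extend to the boundary

The functions $\rho_k$ are discontinuous at $X_I$, so they control stalls but not visits. We replace them by
$$h_k(Z)=\max\Big\{\lambda_k\Big(X-\frac{ZZ^\top}{2d_r}\Big),\ \frac{d_r}2\Big\}.$$
These are locally Lipschitz on all square matrices. Since $d-d^2/(2d_r)\le d_r/2$ for all $d$,
$$h_k(X_I)=\max\{\lambda_k(X-X_I),\ d_r/2\}. \tag{3.1}$$

We treat the rectangular case at the same time. After padding and orthogonal changes of basis on both sides, all matrices are square and $X=\operatorname{diag}(D,0)$. With $Q$ the projector onto the row space of $Z$, the gradient flow is
$$\dot Z=X-Z-P^\perp XQ^\perp=-Z+PX+XQ-PXQ. \tag{3.2}$$
It restricts to (2.1) on SPSD matrices.

**Lemma 3.5.** *Let $Z_t$ solve (3.2), and suppose $\|Z_0-X_I\|<\varepsilon\le1$. Then $h_k(Z_t)\le h_k(X_I)+C\sqrt\varepsilon$ for all $k$, as long as the solution exists.*

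*Proof.* We first show that $Z_t$ becomes SPSD at a uniform rate. Let $Z=U\Sigma V^\top$ be a thin singular value decomposition, with columns $U_i,V_i$. Put
$$B=(ZZ^\top)^{1/2},\qquad \psi=\|Z\|_*-\operatorname{tr}Z=\tfrac12\sum_i\sigma_i\|U_i-V_i\|^2 .$$
On matrices of fixed rank the nuclear norm is smooth, with derivative $\operatorname{tr}(U^\top\dot ZV)$. Hence
$$\dot\psi=-\psi+\operatorname{tr}\big(U^\top XV(\mathrm{Id}+V^\top U)\big)-\|X^{1/2}U\|^2-\|X^{1/2}V\|^2\le-\psi,$$
by Cauchy–Schwarz and $\|\mathrm{Id}+V^\top U\|_2\le2$. We have $\psi(0)\le2\|Z_0-X_I\|_*\le C\varepsilon$. Also $\|Z_t\|\le C$, because $f$ decreases. Therefore
$$\|Z-B\|^2=\sum_i\sigma_i^2\|U_i-V_i\|^2\le2\|Z\|_2\,\psi\le C\varepsilon e^{-t}. \tag{3.3}$$

Next, (3.2) gives $\frac d{dt}B^2=XZ^\top+ZX-2B^2$. Let $w$ be a unit eigenvector of $X-B^2/(2d_r)$ with eigenvalue $\lambda>d_r/2$. Substituting $Xw=\lambda w+B^2w/(2d_r)$, we get
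$$w^\top\Big(\frac d{dt}B^2\Big)w=2w^\top\Big(\lambda-\frac{d_r}2+\frac{(B-d_r)^2}{2d_r}\Big)Bw+2w^\top X(Z^\top-B)w\ \ge\ -2d_1\|Z-B\| .$$
By Lemma A.1, $\dot h_k\le(d_1/d_r)\|Z-B\|$ almost everywhere. Integrate using (3.3), and note that $h_k(Z_0)\le h_k(X_I)+C\varepsilon$. ∎

### 3.3 Broken trajectories on the boundary

Let $\mathcal P_s$ be the manifold of $r\times r$ SPSD matrices of rank $s$. It carries the flow $\phi_t$ given by (2.1) with $X=D$, whose variational equation is
$$\dot\xi=-\xi+\delta P\,DP^\perp+P^\perp D\,\delta P,\qquad \delta P=P^\perp\xi Z^\dagger+Z^\dagger\xi P^\perp . \tag{3.4}$$

At $X_J\in\mathcal P_{|J|}$, the eigenvectors of the linearization are $E_{ij}=e_ie_j^\top+e_je_i^\top$ with $i\in J$. The eigenvalue is $-1$ if $j\in J$, and $d_j/d_i-1$ otherwise. So $X_J$ is hyperbolic within its own stratum. From now on, $W^s(X_J)$ and $W^u(X_J)$ are taken in that stratum. We have
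$$\dim W^u(X_J)=\#\{(i,j):i\in J,\ j\notin J,\ j<i\},$$
and an exchange lowers this number by one.

A *broken trajectory* is a continuous curve on a compact interval which, between finitely many break times, is a trajectory in a single $\mathcal P_s$.

Let $J\to J'$ be the exchange at $a$, and put $K=J\cap J'$. Consider the matrices $X_K+\sigma vv^\top$ with $v=\cos\theta\,e_{a+1}+\sin\theta\,e_a$. They form an invariant surface, on which
$$\dot\sigma=v^\top Dv-\sigma,\qquad \dot\theta=(d_a-d_{a+1})\sin\theta\cos\theta/\sigma. \tag{3.5}$$
The unstable curve of the saddle $(\sigma,\theta)=(d_{a+1},0)$ has a branch $\mathcal C$ with $\theta>0$. Along it, $\sigma$ stays in $[d_{a+1},d_a]$ and $\theta$ increases to $\pi/2$. Thus $\mathcal C$ connects $X_J$ to $X_{J'}$. Its length is at least the distance between its endpoints, and its speed is at least $\sqrt2\,\sigma\dot\theta$. Hence
$$\operatorname{length}(\mathcal C)\ge\ell_a:=\max\Big\{\sqrt{d_a^2+d_{a+1}^2},\ \tfrac{\pi}{\sqrt2}d_{a+1}\Big\}. \tag{3.6}$$

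**Lemma 3.6 (Transversality).** *$W^u(X_J)$ and $W^s(X_{J'})$ are transversal along $\mathcal C$.*

*Proof.* See Appendix B. ∎

**Lemma 3.7 (One move).** *Let $J\to J'$ be a move, and let $z\in W^s(X_J)$. There are broken trajectories that start arbitrarily close to $z$ and end in $W^s(X_{J'})$. For an exchange, they can also be made to follow any given compact arc of $\mathcal C$ arbitrarily closely.*

*Proof.* For an exchange, apply Lemma 2.6 with $\Sigma=W^s(X_{J'})$ and $q\in\mathcal C$. The claim about the arc follows from $t_k\to\infty$ and continuous dependence on initial data.

Now let $J'=J\cup\{r\}$ and $s=|J|$. The curve
$$X_J+(1-e^{-t})d_re_re_r^\top,\qquad t>0, \tag{3.7}$$
is a trajectory in $W^s(X_{J'})$ that leaves $X_J$ at time $0$. This settles the case $s=0$, so assume $s\ge1$.

**Step 1: Nearby trajectories also come out of $\mathcal P_s$.** We use the time rescaling of [12]. Write $\hat Z\in\mathcal P_{s+1}$ as $Z+\sigma uu^\top$. Here $Z\in\mathcal P_s$ is near $X_J$, the unit vector $u\in\ker Z$ is near $e_r$, and $\sigma>0$ is small. Let $P$ project onto the range of $Z$, and put $\Pi=P^\perp-uu^\top$. Differentiating $\hat Zu=\sigma u$ gives
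$$\dot\sigma=u^\top Du-\sigma,\qquad \sigma\dot u=\Pi Du+\sigma(\sigma P-Z)^\dagger Du,$$
and then
$$\dot Z=D-\hat Z-\Pi D\Pi-\dot\sigma uu^\top-\sigma\dot uu^\top-\sigma u\dot u^\top .$$
So the rescaled field $\sigma\cdot(\dot Z,\dot u,\dot\sigma)$ extends analytically across $\sigma=0$, where it equals $(0,\Pi Du,0)$.

The compression of $D$ to $\ker Z$ has a simple eigenvalue near $d_r$, with unit eigenvector $u(Z)$ near $e_r$. The points $(Z,u(Z),0)$ form a manifold of zeros of codimension $r-s$. We identify it with a neighborhood of $X_J$ in $\mathcal P_s$. At $(X_J,e_r,0)$ the Jacobian is block triangular in the order $(\sigma,Z,u)$. Its nonzero eigenvalues are $d_r$ and the numbers $d_j-d_r$ for $j\in[r]\setminus J'$. All $r-s$ of them are positive.

Lemma 2.7 gives a $C^1$ backward limit map $\beta$ with values in $\mathcal P_s$. Along a backward orbit, $\sigma$ decays exponentially in the rescaled time $\tau$, so the original time $\int\sigma\,d\tau$ is finite. Hence, for each $\hat Z$ in the domain of $\beta$ with $\sigma>0$, a broken trajectory runs from $\beta(\hat Z)$ to $\hat Z$.

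**Step 2: $\beta$ maps $W^s(X_{J'})$ across $W^u(X_J)$.** Let $x_0$ be the point (3.7) at a small time $t_0>0$. For each stable eigenvector $E_{ij}$ at $X_J$, we find a curve $x(c)$ in $W^s(X_{J'})$ with $x(0)=x_0$ such that $\beta(x(c))$ is tangent to $E_{ij}$.

Suppose $j\ne r$. The submanifold $\{Ze_r=0\}$ is invariant. Take a curve $z(c)$ in the stable manifold of $X_J$ within it, with $z(0)=X_J$ and $z'(0)=E_{ij}$. Then $\phi_t(z(c))+(1-e^{-t})d_re_re_r^\top$ is a trajectory converging to $X_{J'}$. Its value $x(c)$ at time $t_0$ satisfies $\beta(x(c))=z(c)$.

Suppose $j=r$, and take $x(c)=x_0+cE_{ir}$. This matrix has the same range as $X_{J'}$, so its trajectory is $X_{J'}+e^{-t}(x(c)-X_{J'})$. Backward in time, the $\{i,r\}$ block becomes singular at $t=-t_0+O(c^2)$. Thus $\beta(x(c))=X_J+ce^{t_0}E_{ir}+O(c^2)$.

It follows that the image of $T_{x_0}W^s(X_{J'})$ under the differential of $\beta$ contains the stable subspace at $X_J$. So $\beta$ embeds some disk in $W^s(X_{J'})$ onto a $C^1$ disk $\Sigma$ that is transversal to $W^u(X_J)$ at $X_J$. By Lemma 2.6, some trajectories starting arbitrarily close to $z$ reach $\Sigma$. By Step 1, they can be continued from there into $W^s(X_{J'})$. ∎

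### 3.4 Shadowing by trajectories of full rank

The next lemma turns broken trajectories into true ones. It adapts the standard monotonicity estimate for subgradient flows [2].

**Lemma 3.8 (Shadowing).** *Let $n\ge2r$ and $0=t_0<\dots<t_{m+1}=T$. For $0\le l\le m$, let $\Gamma_l$ be a broken trajectory on $[t_l,t_{l+1}]$. For $l\ge1$, put $\delta_l=\|\Gamma_l(t_l)-\Gamma_{l-1}(t_l)\|$. For every $\varepsilon>0$ there is a trajectory $Z_t$ in $\mathcal M_r$ such that*
$$\|Z_t-\Gamma_l(t)\|\le\varepsilon+\sqrt{2d_1/d_r}\,\sum_{i=1}^m e^{t_i}\delta_i\qquad\text{for all $l$ and all }t\in[t_l,t_{l+1}].$$

*Proof.* On an interval where $\Gamma_l$ has rank $s$, write $\Gamma_l=USU^\top$ as in Lemma 2.1. Put $\bar A=USO$ and $G=UO$, where $O$ is a constant $s\times r$ matrix with orthonormal rows. If $s=0$, put $\bar A=G=0$. Then
$$\bar A\bar A^\top=\Gamma_l^2,\qquad \dot{\bar A}=DG-\bar A .$$
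Moreover $\|G\|_2\le1$ and $\langle G,\bar A\rangle=\|\bar A\|_*$, so $G$ is a subgradient of the nuclear norm at $\bar A$.

Since $\dot{\bar A}$ is bounded, $\bar A$ has one-sided limits. By polar decomposition, each limit is the corresponding value of $\Gamma_l$ times an orthogonal matrix. Choose the matrices $O$ successively so that these orthogonal factors agree across each junction. Then $\bar A$ is continuous, except for a jump of norm $\delta_l$ at each $t_l$.

For $\eta>0$, define $\Phi_t(A)=\operatorname{tr}(A^\top A+\eta^2e^{-2t}\mathrm{Id})^{1/2}$. This is the nuclear norm of the $n\times r$ matrix
$$Y=\begin{pmatrix}A\\ \eta e^{-t}\mathrm{Id}_r\\ 0\end{pmatrix}.$$
So $\Phi_t$ is convex, and $\|A\|_*\le\Phi_t(A)\le\|A\|_*+r\eta$ for $t\ge 0$. Its gradient $A(Y^\top Y)^{-1/2}$ is smooth and bounded. We can therefore solve
$$\dot A=D\nabla\Phi_t(A)-A,\qquad A(T)=\bar A(T),$$
backward on $[0,T]$. The matrix $Y$ then solves (2.4), so $Z=(YY^\top)^{1/2}$ is a trajectory in $\mathcal M_r$.

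By convexity,
$$\langle\nabla\Phi_t(A)-G,\ A-\bar A\rangle\ge\Phi_t(A)-\Phi_t(\bar A)+\|\bar A\|_*-\|A\|_*\ge-r\eta .$$
Thus $F=\big(\|D^{-1/2}(A-\bar A)\|^2+r\eta\big)^{1/2}$ satisfies $F\dot F\ge-F^2$. In other words, $e^tF$ is nondecreasing between jumps. Consequently
$$d_1^{-1/2}\|A-\bar A\|\le F\le e^T\sqrt{r\eta}+d_r^{-1/2}\sum_ie^{t_i}\delta_i\qquad\text{on }[0,T].$$
Apply Lemma A.2 to $Y$ and $\bar A$, and take $\eta$ small. ∎

### 3.5 Proof of the main result

**Proof of Theorem 3.1.** (a) Suppose a trajectory $\varepsilon$-visits $X_I$ and later $X_J$. Lemma 3.5 gives $h_k(X_J)\le h_k(X_I)+C\sqrt\varepsilon$. Both values lie in the finite set $\{d_1,\dots,d_r,d_r/2\}$. So $h_k(X_J)\le h_k(X_I)$ once $\varepsilon$ is small in terms of $D$. By (3.1) and (2.5), $I\le J$.

(b) By Lemma 2.4, we may assume that the chain is a sequence of moves from $\emptyset$ to $[r]$. Let $\Gamma_0\equiv0$ on $[0,1]$. Suppose that $\Gamma_{l-1}$ ends at time $t_l$ in $W^s(X_{I_{l-1}})$. By Lemma 3.7, choose $\Gamma_l$ ending in $W^s(X_{I_l})$ with $\delta_l\le\varepsilon e^{-t_l}/m$. Prolong it until it has spent its last unit of time within $\varepsilon$ of $X_{I_l}$. This defines $t_{l+1}$.

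Lemma 3.8 gives a trajectory in $\mathcal M_r$ within $C\varepsilon$ of all the $\Gamma_l$. It spends a unit of time within $C\varepsilon$ of each $X_{I_l}$ in turn. During that time $f$ drops by $\int g^2\,dt\le C\varepsilon$, so the trajectory $C\sqrt\varepsilon$-stalls there. For small $\varepsilon$, the last stall lies in the basin of the nondegenerate minimizer $X$. Since $\varepsilon$ is arbitrary, one trajectory with the required properties exists.

These properties are open conditions on $Z_0$. The trajectory also solves (3.2), so continuous dependence gives an open set in the rectangular manifold as well. ∎

**Proof of Theorem 3.2.** We may assume that the trajectory is not constant, so $g>0$ at all times. Differentiating (2.2) and using $\dot f=-g^2$ gives $g\dot g=-g^2-\sum_k\rho_k\dot\rho_k$. By Lemma 3.3, this reads
$$g=-\dot g+\sum_{k=1}^r\frac{\rho_k|\dot\rho_k|}{g}.$$
Integrate in time, apply Lemma 3.4, and substitute $x=\rho_k(t)$, which is monotone. This gives
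$$L(Z_0)\le g(Z_0)+\sum_{k=1}^r\int_0^{d_k}\frac{x\,dx}{\sqrt2\,b(x)} .$$
The interval $[d_{j+1},d_j]$ occurs for the $j$ indices $k\le j$, and
$$\int_{d_{j+1}}^{d_j}\frac{x\,dx}{b(x)}=\frac\pi2(d_j+d_{j+1}).$$
So the sum equals $\Lambda$.

For the lower bound, repeat the construction in the proof of Theorem 3.1(b), and restart the trajectory at its stall at $X_\emptyset=0$. Before doing so, fix an inscribed polygon of nearly full length in each exchange orbit $\mathcal C$. For each birth use the chord, whose length is $d_r=\ell_r$. By Lemmas 3.7 and 3.8, the trajectory can be made to pass arbitrarily close to all the vertices in order. This is again an open condition.

By (3.6) and Lemma 2.4, the length can be made to exceed any number below $\sum_a a\ell_a$. This sum is strictly larger than each of
$$\sum_a a\,\frac{d_a+d_{a+1}}{\sqrt2}=\frac2\pi\Lambda,\qquad \frac\pi{\sqrt2}\sum_a a\,d_{a+1}=\Lambda-\frac{\pi}{2\sqrt2}\operatorname{tr}X.\qquad∎$$

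## 4 Main result for the gradient descent

Let $R$ be the nearest-point retraction onto $\overline{\mathcal M_r}$, the set of SPSD matrices of rank at most $r$. Riemannian gradient descent is the iteration
$$Z_{k+1}=R\big(Z_k-\alpha_k\operatorname{grad}f(Z_k)\big).$$
Put $g_k=g(Z_k)$ and $\gamma=\min_{j\le r}(d_j-d_{j+1})$.

**Theorem 4.1 (Itineraries and length: gradient descent).** *For any $Z_0\in\mathcal M_r$ and any step sizes $\alpha_k\in(0,1)$, the iterates stay in $\mathcal M_r$ and satisfy the following.*

*(a) If they $\gamma/2$-stall at $X_I$ and later at $X_J$, then $I\le J$.*

*(b) Their total length satisfies*
$$\sum_k\|Z_{k+1}-Z_k\|\le\sum_k\alpha_kg_k\le g_0+\sqrt2\,\pi\sum_{j=1}^rj\,d_j .$$

*Conversely, let $n\ge2r$, and fix a chain and $\varepsilon>0$. For every sufficiently small constant step size, the iterates from a nonempty open set of initial points $\varepsilon$-stall along that chain.*

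**Remark 4.2.** Parts (a) and (b) do not require the iterates to track the flow. They cover the step size $\alpha\,\sigma_r(Z_k)$ of [12] whenever it stays below $1$. For a constant step size, (b) gives $\min_{k<K}g_k=O(1/K)$ with no dependence on the gaps. The usual descent estimate gives $O(1/\sqrt K)$.

*Proof of Theorem 4.1.* Consider one step $Z\mapsto Z^+$, and put
$$W=Z-\alpha\operatorname{grad}f(Z)=(1-\alpha)Z+\alpha(X-N).$$
The quadratic form of $W$ is positive definite on the range of $Z$ and vanishes on $\ker Z$. So $W$ has exactly $r$ positive eigenvalues. Hence $Z^+$ has rank $r$ and is the positive part of $W$, which is the projection of $W$ onto the convex SPSD cone.

(a) For $w\in\ker Z^+$ we have $0\ge w^\top Ww\ge\alpha\,w^\top(X-N)w$. Thus $N(Z^+)$ is dominated by the compression of $N(Z)$ to $\ker Z^+$. By interlacing,
$$\rho_i^+:=\rho_i(Z^+)\le\rho_i(Z)\qquad\text{for all }i.$$
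At a $\gamma/2$-stall at $X_I$, the identity $N=X-Z+\operatorname{grad}f$ gives $\|N-(X-X_I)\|<\gamma/2$. Weyl's inequality then gives $\lambda_i(X-X_J)<\lambda_i(X-X_I)+\gamma$. By the definition of $\gamma$ and (2.5), $I\le J$.

(b) Projection onto the cone is nonexpansive. Hence $\|Z^+-Z\|\le\alpha g$, and
$$\|Z^+-X\|^2\le\|W-X\|^2=(1-\alpha)^2g^2+\|N\|^2 .$$
Put $g^+=g(Z^+)$ and $\Delta=\sum_i\big(\rho_i^2-(\rho_i^+)^2\big)$. By (2.2), $(g^+)^2\le(1-\alpha)^2g^2+\Delta$.

Let $\omega=g^+-(1-\alpha)g$. If $\omega>0$, then $\omega^2\le\omega g^+\le\Delta$. With $M=\max\{g^+,\sqrt\Delta\}$, this gives
$$\omega\le\frac\Delta M=\sum_i\int_{\rho_i^+}^{\rho_i}\frac{2x}M\,dx. \tag{4.1}$$
Take $x\in(\rho_i^+,\rho_i)\cap(d_{j+1},d_j)$. Then
$$x-\rho_i^+\le\frac{M^2}x,\qquad \rho_i^+-d_{j+1}\le\frac{M^2}{2(d_j-x)} .$$
The first inequality holds because $x(x-\rho_i^+)\le\Delta$. The second is trivial if $\rho_i^+\le d_{j+1}$, and otherwise follows from Lemma 3.4 at $Z^+$. Adding them and multiplying by $d_j-x$, we get
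$$b(x)^2\le M^2\,\frac{2d_j-x}{2x}\le\frac{M^2d_j^2}{2x^2}.$$
So the integrand in (4.1) is at most $\sqrt2\,d_j/b(x)$, whose integral over $[d_{j+1},d_j]$ is $\sqrt2\,\pi d_j$.

For fixed $i$, the intervals $(\rho_i^+,\rho_i)$ from different steps are disjoint subsets of $[0,d_i]$. Therefore the values $\omega_k$ of $\omega$ satisfy $\sum_{k<K}\omega_k\le\sqrt2\,\pi\sum_jjd_j$. Finally,
$$\sum_{k<K}\alpha_kg_k=g_0-g_K+\sum_{k<K}\omega_k ,$$
which proves (b).

For the converse, take a compact arc of the trajectory in Theorem 3.1(b) that contains all the stalls. Near this arc, the iteration is the projected Euler method for a smooth vector field. It converges uniformly to the arc as the step size tends to zero [8, §IV.4]. Stalling is an open condition, and the claim follows. ∎

## 5 Discussion

Although the spurious critical points are exponentially many and singular, one trajectory meets at most $r(r+1)/2$ of them. The admissible orders do not depend on the values of the $d_j$.

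The upper bound in Theorem 3.2 does not use that the $d_j$ are distinct or that $\operatorname{rank}X=r$. For any SPSD target, interlacing allows at most $\min(j,r)$ of the $\rho_k$ to enter the $j$-th spectral gap. The same proof then gives $L(Z_0)\le g(Z_0)+\frac{\pi}{\sqrt2}\,r\operatorname{tr}X$.

Three questions remain open. Our length bounds are proved only for SPSD matrices, and we do not know whether they extend to rectangular ones. We realize all chains by gradient descent only for small step sizes, not for each fixed $\alpha\in(0,1)$. Finally, the open sets in Theorem 3.1(b) may be very small, and we have not estimated the probability of a given itinerary.

## Appendix A. Auxiliary lemmas

**Lemma A.1 (Rellich [20]).** *Let $H(t)$ be a real-analytic family of symmetric matrices. Each $\lambda_k(H(t))$ is continuous and piecewise analytic. Outside a discrete set of times, its derivative is $w^\top\dot Hw$ for a corresponding unit eigenvector $w$.*

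The lemma applies along (2.1) and (3.2), because these vector fields are analytic on matrices of fixed rank.

**Lemma A.2 (Araki–Yamagami [1]; see also [5]).** *For matrices $A$ and $B$ of the same size,*
$$\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|\le\sqrt2\,\|A-B\|.$$

## Appendix B. Proof of Lemma 3.6

We have $\dim W^u(X_J)+\dim W^s(X_{J'})=\dim\mathcal P_{|J|}+1$. So it suffices to show that the two tangent spaces meet in a line. A common tangent vector gives a solution $\xi$ of (3.4) along $\mathcal C$ that tends to $0$ as $t\to\pm\infty$. We show that $\xi$ is a multiple of $\dot Z$.

Let $\mathcal V=\operatorname{span}(e_a,e_{a+1})$ and $w=\cos\theta\,e_a-\sin\theta\,e_{a+1}$. Then $\dot v=\dot\theta w$ and $\dot w=-\dot\theta v$. Along $\mathcal C$, the matrices $D$, $P$ and $Z^\dagger$ are block diagonal with respect to $\mathcal V$ and the remaining coordinate axes. The blocks of $\xi$ therefore evolve separately.

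Entries that do not involve $\mathcal V$ solve scalar linear equations with constant coefficients, so they vanish. The $\mathcal V\times\mathcal V$ block solves the variational equation of the planar system (3.5). It decays as $t\to-\infty$, so it is tangent to the unstable curve and is a multiple of $\dot Z$.

It remains to treat, for each $j\notin\{a,a+1\}$, the projection $\zeta=xv+yw$ of $\xi e_j$ onto $\mathcal V$.

**Case 1: $j\notin K$.** The tangency condition $P^\perp\xi P^\perp=0$ gives $y=0$, and (3.4) gives $\dot x=(d_j/\sigma-1)x$. The coefficient has constant sign, because $\sigma\in[d_{a+1},d_a]$. So $|x|$ is monotone, and $x=0$.

For $j\in K$, equation (3.4) becomes
$$\dot\zeta=-\zeta+\mu\,y\,w,\qquad \mu=\frac{w^\top Dw}{d_j}\in\Big[\frac{d_{a+1}}{d_j},\frac{d_a}{d_j}\Big].$$

**Case 2: $j\in K$ and $j<a$.** Here $\mu<1$, so $\|\zeta\|$ is nonincreasing. It tends to $0$ as $t\to-\infty$, so $\zeta=0$.

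**Case 3: $j\in K$ and $j>a+1$.** Here $\mu\ge d_{a+1}/d_j>1$. Suppose $\zeta\not\equiv0$. We have
$$\tfrac12\tfrac d{dt}(y^2-x^2)=(\mu-1)y^2+x^2-2\dot\theta xy .$$
This is positive near $t=-\infty$, where $\dot\theta\to0$. Since $\zeta\to0$ there, $y^2>x^2$ for all sufficiently negative $t$. After a change of sign, $y>0$ for such $t$. Variation of constants gives
$$\zeta(t)=\int_{-\infty}^te^{s-t}\mu(s)\,y(s)\,w(s)\,ds .$$
Because $w(t)^\top w(s)=\cos(\theta(t)-\theta(s))>0$, the function $y=w^\top\zeta$ cannot have a first zero. So $y>0$ for all $t$.

The same integral now shows that $\zeta_1=e_a^\top\zeta$ and $\zeta_2=-e_{a+1}^\top\zeta$ are positive. Since $y=\zeta_1\cos\theta+\zeta_2\sin\theta$,
$$\dot\zeta_2=-\zeta_2+\mu y\sin\theta\ge(\mu\sin^2\theta-1)\,\zeta_2 .$$
As $\theta\to\pi/2$, the positive function $\zeta_2$ is eventually increasing. This contradicts $\zeta\to0$.

Hence $\zeta=0$ in every case, and $\xi$ is a multiple of $\dot Z$. ∎
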